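# Sharp Worst-Case Limits on the Expected Utility of Policy Sets and Pareto Tracks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-policy multi-objective reinforcement learning (MORL) stores a set of policies and lets each user pick one. The Multi-policy Pareto Front Tracking (MPFT) framework builds such a set at a cost linear in the number $m$ of objectives, and is evaluated by expected utility (EU). We determine the best EU guarantee that any stored set can have. The setting is the worst case over problems with nonnegative returns, with linear preferences uniform on the simplex and $m\to\infty$.

Securing a fixed fraction $c\in(0,1)$ of the optimal EU takes $\exp((R(c)+o(1))m)$ policies, where $R(c)>0$ is given by a single-letter information formula. For $m\le N\le e^{o(m)}$, the best fraction that $N$ policies can guarantee is $1/(\ell-2\ln\ell+o(1))$, where $\ell=\ln(m/\ln N)$. One policy already guarantees about $1/\ln m$.

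The lower bounds hold in fully known decision processes with $O(m^2)$ states and two actions. They are attained, in expectation, by exactly solving weighted-sum problems for independent random preferences. We also allow each policy to be replaced by a whole track on which all objectives but one are nondecreasing, as in continuous-time MPFT with exact gradients. This leaves $R(c)$ unchanged and lowers the denominator above by at most $\ln4+o(1)$.

## 1. Introduction

A decision problem with conflicting objectives has no single best policy. Multi-policy MORL therefore trains a collection of policies before the user's preference is known. A standard score for this collection is EU: the average, over preferences, of the utility of the best stored policy (Zintgraf et al., 2015).

Zhao et al. (2026) proposed MPFT to make the collection cheap to build. MPFT trains one policy per objective and tracks the Pareto front from each. It then launches further tracks in $K$ sparse regions. Its running time is linear in $m$, and it reports strong EU with up to nine objectives, even from a single track. Its convergence analysis concerns closeness to the Pareto-stationary set. Coverage is assessed by experiment, and better filling strategies and global guarantees are left as future work.

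This paper determines how far such guarantees can go for EU. We give the method full knowledge of the environment and unlimited computation, and restrict only the number of policies or tracks it stores. Throughout, returns are nonnegative, preferences are uniform on the simplex, and asymptotic statements refer to $m\to\infty$. The contributions are as follows.

- We find the exact exponential rate $R(c)$ of the number of policies needed to guarantee a fraction $c$ of the optimal EU. It is positive for every $c\in(0,1)$, and behaves as $c^2e^{-1/c}$ when $c\to0$.
- For $m\le N\le e^{o(m)}$ policies, we find the worst-case approximation factor up to an additive $o(1)$. With $N=m^C$ for fixed $C\ge1$, it is $\ln m-3\ln\ln m-\ln C+o(1)$. With one policy it is $\ln m+0.577\ldots+o(1)$.
- We extend the lower bounds to monotone tracks of unlimited length, with every point of every track stored.
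- We match the bounds for policy sets with a nonadaptive method that solves weighted-sum problems exactly for random preferences. In the worst case, tracking, evolution and sparse-region filling cannot improve on this method at the precision of our theorems.

## 2. Related Works

**Multi-policy MORL.** PGMORL (Xu et al., 2020), PA2D-MORL (Hu & Luo, 2024), C-MORL (Liu et al., 2025) and MPFT all return an archive of policies, so our lower bounds apply to each. Generalized policy improvement (Alegre et al., 2023) and preference-conditioned networks can form a new policy after seeing the preference. That step lies outside our model. Sample complexity, studied for example by Wang (2026), is a separate obstacle, since our hard instances are known to the learner.

**Small representative sets.** In fixed dimension $m$, convex bodies can be approximated to error $\varepsilon$ by polytopes of size $O_m(\varepsilon^{-(m-1)/2})$, and this order is optimal (Dudley, 1974; Bronshteyn & Ivanov, 1975). Related problems are regret-minimizing sets (Nanongkai et al., 2010), their average-case version (Zeighami & Wong, 2019), and catalog segmentation (Kleinberg et al., 2004). Our hard instances are weighted catalog problems. The closest recent result we know is by Kim et al. (2026), who construct portfolios that serve every preference, with a size bound exponential in $m$.

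Exponential growth at high accuracy is thus expected. We know of no earlier determination of the exponent for EU at fixed accuracy, or of the optimal guarantee below exponential size.

**Rate–distortion theory.** Our formula resembles source coding with a prescribed output law (Saldi et al., 2015) and information-constrained optimal transport (Bai et al., 2023). We borrow the likelihood encoder (Song et al., 2016), its analysis by Jensen's inequality (Yassaee et al., 2013), and the usual single-letter converse. Those works fix a distortion measure. Here the payoff comes from an arbitrary return set, and we must identify the worst such set.

## 3. Preliminaries

### 3.1 Multi-Objective Markov Decision Process

In a multi-objective Markov decision process (MOMDP), a policy $\pi$ has a vector of expected returns $\boldsymbol J(\pi)\in\mathbb R^m$. We assume $\boldsymbol J(\pi)\ge0$, as MPFT does in its weight adjustment step. An *instance* is the compact set $\mathcal J\subset\mathbb R_+^m$ of attainable returns, with $\mathcal J\ne\{0\}$. It need not be convex. We identify policies with their returns.

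### 3.2 Expected Utility

Let $\boldsymbol\omega$ be uniform on the simplex $\Delta_m$. For nonempty $\mathcal F\subseteq\mathcal J$, define
$$
h_{\mathcal F}(x)=\sup_{z\in\mathcal F}\langle x,z\rangle,\qquad \mathrm{EU}(\mathcal F)=\mathbb E\,h_{\mathcal F}(\boldsymbol\omega).
$$
Write $\mathrm{EU}^*=\mathrm{EU}(\mathcal J)$ and $\mathrm{EU}_N=\max_{|\mathcal F|\le N}\mathrm{EU}(\mathcal F)$. We study
$$
\rho(m,N)=\sup_{\mathcal J}\frac{\mathrm{EU}^*}{\mathrm{EU}_N},\qquad N_m(c)=\min\{N:\rho(m,N)\le1/c\}.
$$

### 3.3 Monotone Tracks

A set of return vectors is a *monotone track* if, after one fixed coordinate is deleted, any two of its elements are comparable coordinatewise. A track may be infinite.

This definition covers MPFT in continuous time with exact gradients. The minimum-norm point $d$ of the convex hull of some gradients satisfies $\langle g,d\rangle\ge\|d\|^2$ for each of those gradients $g$. The Pareto-reverse direction for objective $i$ is this point for $\{\nabla J_j\}_{j\ne i}$, and the Pareto-ascent direction is this point for all gradients. Every $J_j$ with $j\ne i$ is therefore nondecreasing along the track, whatever the schedule of the two phases.

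### 3.4 Rate Function

Let $P$ be the exponential law with mean one, and measure mutual information $I$ in nats. For $0\le c<1$, define
$$
R(c)=\inf\{I(X;Y):\ X\sim P,\ Y\sim P,\ \mathbb E[X\mid Y]\ge cY\text{ a.s.}\}.\tag{1}
$$
Here $X$ represents one weight of the user's preference. The variable $Y$ represents the corresponding weight for which the selected policy was trained.

## 4. Limits of Policy Sets and Pareto Tracks

### 4.1 Overview of the Constructions

**Budget MOMDP.** Fix $n\le m$ and $p_1\ge\dots\ge p_n\ge0$ with $p_1>0$, and set $p_{n+1}=0$.

1. From the initial state, the process moves to $(1,k)$ with probability $(p_k-p_{k+1})/p_1$, for $1\le k\le n$.
2. In state $(i,b)$, the agent chooses *take* or *skip*. If it takes and $b\ge1$, it receives the reward vector $e_i$ and moves to $(i+1,b-1)$. Otherwise it receives zero and moves to $(i+1,b)$.
3. The episode ends after stage $n$.

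There is no discounting. The process has $O(m^2)$ states and two actions, and its returns lie in $[0,1]^m$.

**Random preferences.** The method $\mathrm{RP}(N)$ draws $N$ independent uniform preferences. For each, it stores a policy that maximizes the weighted return, with ties broken measurably.

### 4.2 A Constant Fraction of the Optimum

**Theorem 4.1.** *For every $c\in(0,1)$,*
$$
\lim_{m\to\infty}\frac{\ln N_m(c)}{m}=R(c).
$$
*More precisely:*

*(a) If $r>R(c)$, then for all large $m$, $\mathrm{RP}(\lceil e^{rm}\rceil)$ has expected EU at least $c\,\mathrm{EU}^*$ on every instance.*

*(b) If $0<r<R(c)$, there is $c'<c$ such that, for all large $m$, some budget MOMDP has $\mathrm{EU}_N\le c'\,\mathrm{EU}^*$ for every $N\le e^{rm}$.*

**Proposition 4.2.** *The function $R$ is finite and convex on $[0,1)$. For $c\in(0,1)$,*
$$
R(c)\ge\frac{c^2e^{-1/c}}{1+3c},\qquad\Big|R(c)-\tfrac12\ln\tfrac1{1-c}\Big|\le3.
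$$
*Moreover, $R(c)=(1+o(1))c^2e^{-1/c}$ as $c\to0$.*

### 4.3 Subexponentially Many Policies

**Theorem 4.3.** *Let $N=N(m)\ge m$ satisfy $\ln N=o(m)$, and put $\ell=\ln(m/\ln N)$. Then*
$$
\rho(m,N)=\ell-2\ln\ell+o(1).
$$
*Budget MOMDPs attain the lower bound, and $\mathrm{RP}(N)$ attains the upper bound in expectation.*

For comparison, $\rho(m,1)=H_m:=\sum_{j=1}^m1/j$, as shown in Appendix B.1. Within the range of the theorem, squaring the number of policies lowers the approximation factor by only $\ln2+o(1)$.

The formula has the following intuition. Scale the weights to have mean one. To secure a fraction $1/T$, selecting a policy must raise the conditional mean of a weight from $1$ to $y/T$ wherever that policy was trained for a weight $y>T$. This costs about $\frac12(y/T-1)^2$ nats per weight, or $me^{-T}/T^2$ in total. A choice among $N$ policies supplies at most $\ln N$ nats. Equating the two gives $T+2\ln T=\ell$.

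The ratio $\rho$ depends on the origin of the rewards. Additive regret does not, and it meets a similar barrier.

**Proposition 4.4.** *If $\mathcal J\subseteq[0,1]^m$, then $\mathrm{EU}^*-\mathrm{EU}_1\le1/e$. If $\ln N=o(m)$, some budget MOMDP has $\mathrm{EU}^*-\mathrm{EU}_N\ge1/e-o(1)$.*

### 4.4 Tracks of Unlimited Length

**Theorem 4.5.** *(a) Let $c\in(0,1)$ and $0<r<R(c)$. For all large $m$, there is a budget MOMDP in which every union $\mathcal F$ of at most $e^{rm}$ monotone tracks has $\mathrm{EU}(\mathcal F)<c\,\mathrm{EU}^*$.*

*(b) Let $M=M(m)\ge m$ satisfy $\ln M=o(m)$, and put $\ell=\ln(m/\ln M)$. There is a budget MOMDP in which every union $\mathcal F$ of $M$ monotone tracks satisfies*
$$
\mathrm{EU}^*\ge(\ell-2\ln\ell-\ln4-o(1))\,\mathrm{EU}(\mathcal F).
$$

All proofs are in Appendix B.

## 5. Consequences for MPFT

MPFT stores at most one new policy per training episode. If its number of episodes is polynomial in $m$, Theorem 4.3 limits its worst-case guarantee to a fraction $(1+o(1))/\ln m$ of the optimal EU. This holds for any underlying RL algorithm and any filling strategy. The optimal policy for equal weights already has the same guarantee to first order.

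Longer training does not remove this limit when the tracks are monotone. Stages 2 and 3 launch at most $m(K+1)$ tracks. For polynomial $K$, Theorem 4.5(b) gives the same first-order bound even with an infinite buffer. By Theorem 4.5(a), a fixed fraction $c$ requires $K\ge\exp((R(c)-o(1))m)$.

These statements are consistent with the reported experiments. On the six- and nine-objective tasks, Zhao et al. average EU over a preference grid of spacing $1/2$. That grid has $m(m+1)/2$ points, fewer than their buffer of 300 policies, so it cannot reveal a storage barrier. Our bounds also become restrictive only for larger $m$. For example, apply Lemma B.1 with $m=n=1000$ and a vector $p$ of fifty ones followed by zeros. It shows that 300 policies obtain at most 40% of the optimal EU.

## 6. Conclusion

For nonnegative returns and uniform linear preferences, we determined the worst-case value of a stored policy set as the number of objectives grows. A constant fraction of the optimal EU costs exponentially many policies or monotone tracks, at the rate (1). Polynomially many improve on a single policy only in lower-order terms. Stronger coverage guarantees for Pareto tracking must therefore use additional structure in the environment or in the preferences, or form new policies at deployment.

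# Appendices

## A. Key Notations

| Notation | Description |
|---|---|
| $\mathcal J$, $h=h_{\mathcal J}$ | Return set and its support function |
| $P$ | Exponential law with mean one |
| $\boldsymbol X=(X_1,\dots,X_m)$ | Vector with law $P^{\otimes m}$ |
| $Q$ | A coupling, meaning a law on $\mathbb R_+^2$ with both marginals $P$ |
| $L_1$ | Density of $Q$ with respect to $P\otimes P$ |
| $\Pi(p)$ | Convex hull of the permutations of $p$ |
| $\mathsf h$ | Differential entropy |

## B. Proofs

### B.1 Notations and Basic Facts

We may write $\boldsymbol X=S\boldsymbol\omega$, where $S=\sum_iX_i$ has mean $m$ and is independent of the uniform preference $\boldsymbol\omega$. By homogeneity,
$$
m\,\mathrm{EU}(\mathcal F)=\mathbb E\,h_{\mathcal F}(\boldsymbol X).\tag{2}
$$
In particular, $m\,\mathrm{EU}_1=h(\boldsymbol1)$. The $i$-th largest of $n$ independent exponentials, denoted $X_{(i)}$, has mean
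$$
\mathbb EX_{(i)}=\sum_{j=i}^n\frac1j\ge\ln\frac ni.\tag{3}
$$
Since $h(\boldsymbol X)\le h(\boldsymbol1)\max_iX_i$, we obtain $\rho(m,1)\le H_m$. Equality holds for $\mathcal J=\Delta_m$.

We use the Poincaré inequality $\operatorname{Var}f(\boldsymbol X)\le4\,\mathbb E\|\nabla f(\boldsymbol X)\|_2^2$ for Lipschitz $f$ (Bobkov & Ledoux, 1997). The function $h$ has Lipschitz constant at most $\max_{z\in\mathcal J}\|z\|_1=h(\boldsymbol1)$. Jensen's inequality gives $h(\boldsymbol1)\le\mathbb Eh(\boldsymbol X)$. Hence
$$
\mathbb E\,h(\boldsymbol X)^2\le5\,(\mathbb Eh(\boldsymbol X))^2.\tag{4}
$$
Standard properties of entropy and mutual information can be found in Cover & Thomas (2006).

### B.2 The Budget MOMDP

We omit the last $m-n$ coordinates, which are always zero.

**Lemma B.1.** *In the budget MOMDP, every permutation of $p/p_1$ is the return of a deterministic Markov policy. The return of any policy is coordinatewise at most some point of $\Pi(p)/p_1$. With $A=\sum_ip_i$ and $V=\sum_ip_i^2$,*
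$$
mp_1\,\mathrm{EU}^*=\sum_{i=1}^np_i\,\mathbb EX_{(i)},\qquad mp_1\,\mathrm{EU}_N\le A+\sqrt{2V\ln N}+p_1\ln N.\tag{5}
$$

*Proof.* Put $w_k=(p_k-p_{k+1})/p_1$, and fix a ranking of the objectives. Consider the policy that takes in state $(i,b)$ exactly when $i$ is among the $b$ highest-ranked elements of $\{i,\dots,n\}$. From budget $k$, it collects precisely the $k$ highest-ranked objectives. The objective of rank $j$ thus has return $\sum_{k\ge j}w_k=p_j/p_1$.

Let $B_k$ be the convex hull of the indicator vectors of the $k$-subsets of $\{1,\dots,n\}$. Given budget $k$, any policy collects at most $k$ objectives, so its conditional return is at most some point of $B_k$. Moreover, $\sum_kw_kB_k=\Pi(p)/p_1$, because both convex sets have support function $x\mapsto\sum_ip_ix_{(i)}/p_1$. This proves the first two claims and, by (2), the formula for $\mathrm{EU}^*$.

The last bound is the usual sub-gamma maximal inequality (Boucheron et al., 2013, Chapter 2). Every $z\in\Pi(p)$ has $\|z\|_1=A$, $\|z\|_2^2\le V$ and $\|z\|_\infty\le p_1$. For $0<\lambda<1/p_1$,
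$$
\ln\mathbb Ee^{\lambda\langle\boldsymbol X,z\rangle}=-\sum_i\ln(1-\lambda z_i)\le\lambda A+\frac{\lambda^2V}{2(1-\lambda p_1)}.
$$
For any $N$ such points, Jensen's inequality gives
$$
\mathbb E\max_j\langle\boldsymbol X,z^j\rangle\le A+\frac{\ln N}{\lambda}+\frac{\lambda V}{2(1-\lambda p_1)}.
$$
For $N\ge2$, take $1/\lambda=p_1+\sqrt{V/(2\ln N)}$. The case $N=1$ is immediate. ∎

### B.3 Random Preferences

**Lemma B.2.** *Let $Q$ be a coupling with density $L_1$ and $\mathbb E_Q[X\mid Y]\ge cY$. Set*
$$
L(x,y)=\prod_{i=1}^mL_1(x_i,y_i),\qquad\delta^2=\mathbb E_{Q^{\otimes m}}\min\{1,L/N\}.
$$
*On every instance, $\mathrm{RP}(N)$ has expected EU at least $(c-\sqrt5\,\delta)\,\mathrm{EU}^*$.*

*Proof.* Let $\boldsymbol X,\boldsymbol Y^1,\dots,\boldsymbol Y^N$ be independent with law $P^{\otimes m}$. Let $z(y)\in\mathcal J$ be the return selected for the preference $y/\|y\|_1$, and put $g(x,y)=\langle x,z(y)\rangle$. Then $0\le g(x,y)\le h(x)$.

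Write $g^j=g(\boldsymbol X,\boldsymbol Y^j)$ and $L^j=L(\boldsymbol X,\boldsymbol Y^j)$. Since the first marginal of $Q$ is $P$, we have $\mathbb E[L^j\mid\boldsymbol X]=1$. A maximum is at least a weighted average. With the convention $0/0=0$,
$$
\mathbb E\max_jg^j\ \ge\ N\,\mathbb E\frac{g^1L^1}{L^1+\sum_{j\ge2}L^j}\ \ge\ N\,\mathbb E\frac{g^1L^1}{L^1+N-1}\ \ge\ \mathbb E_{Q^{\otimes m}}\Big[g-\frac{gL}{N+L}\Big].
$$
The first step also uses symmetry. The second is Jensen's inequality conditional on $(\boldsymbol X,\boldsymbol Y^1)$, and the third is a change of measure.

Because $z(\boldsymbol Y)\ge0$,
$$
\mathbb E_{Q^{\otimes m}}g=\mathbb E\big\langle\mathbb E[\boldsymbol X\mid\boldsymbol Y],z(\boldsymbol Y)\big\rangle\ge c\,\mathbb E\langle\boldsymbol Y,z(\boldsymbol Y)\rangle=c\,\mathbb Eh(\boldsymbol X).
$$
Also $(L/(N+L))^2\le\min\{1,L/N\}$. By Cauchy–Schwarz and (4), the subtracted term has expectation at most $\sqrt5\,\delta\,\mathbb Eh(\boldsymbol X)$. Now apply (2). ∎

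**Remark B.3.** If each weighted-sum problem is solved only to a fraction $\beta$ of its optimum, the same proof gives the fraction $\beta c-\sqrt5\,\delta$.

### B.4 A Coupling with Little Information

**Lemma B.4.** *For all large $T$, there is a coupling $Q_T$ with $\mathbb E[X\mid Y]\ge(1-O(e^{-T}))\,Y/T$. For each fixed $s\in(0,1/4]$, its density satisfies, as $T\to\infty$,*
$$
\mathbb E_{Q_T}L_1^s\le1+\big(s(1+s)+o(1)\big)\frac{e^{-T}}{T^2}.\tag{6}
$$

*Proof.* Let $B=[0,3T/2)$ and $\alpha=P(B)=1-e^{-3T/2}$. Write $\mathbb E_B$ for expectation with $X,Y$ independent and each conditioned to lie in $B$. Define
$$
\bar x=\mathbb E_BX=1-O(e^{-T}),\qquad\sigma^2=\operatorname{Var}_BX=1-o(1),\qquad\bar a=\mathbb E_B(Y-T)_+\le e^{-T}/\alpha,
$$
and
$$
a(y)=\frac{(y-T)_+-\bar a}{T},\qquad b(x)=\frac{x-\bar x}{\sigma^2}.
$$
For integers $k\ge0$, let $C_k=[3T/2+k,\,3T/2+k+1)$. Set
$$
L_1(x,y)=\begin{cases}(1+a(y)b(x))/\alpha,&x,y\in B,\\1/P(C_k),&x,y\in C_k,\\0,&\text{otherwise.}\end{cases}
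$$

*Validity.* Take $x,y\in B$ and $T$ large. If $a(y)\ge0$, then $a(y)\le1/2$ and $b(x)\ge-4/3$. If $a(y)<0$, then $|a(y)b(x)|\le2\bar a$. In both cases $a(y)b(x)\ge-2/3$, so $L_1\ge0$. Both marginals equal $P$, since $\mathbb E_Ba=\mathbb E_Bb=0$.

*Conditional mean.* For $y\in B$, the identity $\mathbb E_B[Xb(X)]=1$ gives
$$
\mathbb E[X\mid Y=y]=\bar x+a(y)=\frac{\max\{y,T\}}{T}-\zeta\ \ge\ (1-\zeta)\frac yT,
$$
where $0\le\zeta=1-\bar x+\bar a/T=O(e^{-T})$. For $y\notin B$, the conditional mean is at least $y-1\ge y/T$.

*Moment.* We have
$$
\mathbb E_{Q_T}L_1^s=\alpha^{1-s}\,\mathbb E_B(1+ab)^{1+s}+\sum_kP(C_k)^{1-s}.
$$
The sum is $O(e^{-9T/8})$, because $s\le1/4$. For $w\ge-2/3$, Taylor's theorem gives
$$
(1+w)^{1+s}\le1+(1+s)w+\tfrac12s(1+s)w^2+2|w|^3.
$$
Apply this with $w=ab$. The linear term has mean zero. The remaining terms are controlled by
$$
\mathbb E_Ba^2\le\frac{2e^{-T}}{\alpha T^2},\qquad\mathbb E_Bb^2=\sigma^{-2},\qquad\mathbb E_B|a|^3=O\Big(\frac{e^{-T}}{T^3}\Big),\qquad\mathbb E_B|b|^3=O(1).
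$$
Together with $\alpha\le1$, these estimates prove (6). ∎

### B.5 The Rate Function

*Proof of Proposition 4.2.* On couplings, $I(X;Y)=\mathrm{KL}(Q\|P\otimes P)$ is convex in $Q$, and $\mathbb E_Q[X\mid Y]$ is affine in $Q$. Thus $R$ is convex.

*Lower bounds.* Take any coupling that is feasible in (1). The exponential law maximizes entropy on $\mathbb R_+$ for a given mean. A law with mean $u$ therefore has divergence at least $\psi(u)=u-1-\ln u$ from $P$. The function $\psi$ is nonnegative, and it increases on $[1,\infty)$. Conditioning on $Y$ and using memorylessness gives, with $Z\sim P$,
$$
I(X;Y)\ge\mathbb E[\psi(cY);\,cY>1]=e^{-1/c}\,\mathbb E[cZ-\ln(1+cZ)]\ge e^{-1/c}\,\mathbb E\frac{c^2Z^2}{2(1+cZ)}\ge\frac{c^2e^{-1/c}}{1+3c}.
$$
The last step is Jensen's inequality for the density $z^2e^{-z}/2$, whose mean is $3$.

Feasibility also gives $\mathbb EXY\ge2c$, so $\mathbb E(X-Y)^2\le4(1-c)$. Since $\mathsf h(X)=1$, the Gaussian entropy bound yields
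$$
I(X;Y)\ge1-\tfrac12\ln\big(8\pi e(1-c)\big)\ge\tfrac12\ln\tfrac1{1-c}-2.
$$

*Upper bound for all $c$.* We use the coupling of Kibble (1941). Let $W,W'$ be independent standard complex Gaussians, and put $Y=|W|^2$ and $X=|\sqrt c\,W+\sqrt{1-c}\,W'|^2$. Then $\mathbb E[X\mid Y]=cY+1-c$. Data processing gives $I(X;Y)\le\ln\frac1{1-c}$. This proves finiteness, and it proves the claimed upper bound for $c\le1/2$.

Let $c\ge1/2$. By rotation invariance, we may write $X=G^2+\sigma^2Z_2^2$ with $G=\sqrt{cY}+\sigma Z_1$. Here $\sigma^2=(1-c)/2$, and $Z_1,Z_2$ are real standard Gaussians, independent of each other and of $Y$. Squaring is at most two-to-one, so
$$
\mathsf h(X\mid Y)\ge\mathsf h(G^2\mid Y)\ge\mathsf h(G\mid Y)+\mathbb E\ln|G|=\tfrac12\ln\big(\pi e(1-c)\big)+\mathbb E\ln|G|.
$$
The density of $\sqrt{cY}$ is at most $2$, and hence so is that of $G$. Therefore
$$
\mathbb E\ln|G|\ge-\int_0^\infty\min\{1,4e^{-t}\}\,dt=-1-\ln4.
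$$
It follows that $I(X;Y)\le\frac12\ln\frac1{1-c}+3$.

*Upper bound as $c\to0$.* Take $T=1/c-c$. Since $cT=1-c^2$, the coupling $Q_T$ is feasible for small $c$. By Jensen's inequality and (6),
$$
R(c)\le s^{-1}\ln\mathbb E_{Q_T}L_1^s\le(1+s+o(1))\,c^2e^{-1/c}.
$$
Let $s\to0$. ∎

### B.6 The Worst Reward Profile

**Lemma B.5.** *Let $c\in(0,1)$ and $0<r<R(c)$. There are a partition of $\mathbb R_+$ into intervals $D_1,\dots,D_q$ of probability $1/q$, a function $\varphi\ge0$ constant on each interval, and $\kappa>0$, such that every coupling with $I(X;Y)\le r$ satisfies*
$$
\mathbb E[X\varphi(Y)]\le c\,\mathbb E[Y\varphi(Y)]-\kappa.\tag{7}
$$

*Proof.* Let $\mathcal C$ be the set of couplings with $I(X;Y)\le r$. It is nonempty and convex. It is weakly compact, since the marginals are fixed and relative entropy is lower semicontinuous.

For $q$ a power of two, take the partition into $q$ intervals of equal probability, and define
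$$
\Phi_q(Q)=\big(\mathbb E_Q[(X-cY)\boldsymbol1\{Y\in D_k\}]\big)_{k\le q}.
$$
This map is affine. It is weakly continuous on $\mathcal C$, because its integrands are uniformly integrable and are continuous outside a set that is null under every coupling.

The sets $\{Q\in\mathcal C:\Phi_q(Q)\ge0\}$ are compact and decrease with $q$. Suppose all of them were nonempty. They would then have a common element $Q$. The partitions generate the Borel sets, so $\mathbb E_Q[X-cY\mid Y]\ge0$. This would give $R(c)\le r$, a contradiction.

Hence, for some $q$, the compact convex set $\Phi_q(\mathcal C)$ is disjoint from $\mathbb R_+^q$. Strict separation gives a vector $(\varphi_k)\ge0$ and $\kappa>0$ with $\langle\varphi,\Phi_q(Q)\rangle\le-\kappa$ on $\mathcal C$. This is (7). ∎

### B.7 Main Theorems

*Proof of Theorem 4.1.*

(a) A finite convex function is continuous on $(0,1)$. We can therefore choose $c_1>c$ and a coupling $Q$ that is feasible for $c_1$ and has $I(X;Y)<r$. Under $Q^{\otimes m}$, the law of large numbers gives $m^{-1}\ln L\to I(X;Y)$ in probability. Thus $\delta\to0$ in Lemma B.2, at a rate that does not depend on the instance. This proves (a).

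(b) Choose $r_1\in(r,R(c))$, and apply Lemma B.5 with $r_1$. Put $\mu=\mathbb E[Y\varphi(Y)]$, which is positive by (7). Let $n=q\lfloor m/q\rfloor$. For large $m$, we have $\ln N\le rm\le r_1n$. Use the budget MOMDP in which $p$ lists each value $\varphi_k$ exactly $n/q$ times, in decreasing order.

Call a map $\lambda:\{1,\dots,n\}\to\{1,\dots,q\}$ *balanced* if it takes each value $n/q$ times. The permutations of $p$ are the vectors $(\varphi_{\lambda(i)})_i$ with $\lambda$ balanced.

We first bound the optimum from below. Let $n_k$ count the indices $i\le n$ with $X_i\in D_k$, and put $\Gamma=\sum_k|n_k-n/q|$. Some balanced map satisfies $X_i\in D_{\lambda(i)}$ for all but at most $\Gamma$ indices. Also $\mathbb E\Gamma^2\le qn$ and $\mathbb E\max_{i\le n}X_i^2=O(\ln^2n)$. By Cauchy–Schwarz,
$$
mp_1\,\mathrm{EU}^*\ge n\mu-p_1\,\mathbb E\big[\Gamma\max_{i\le n}X_i\big]=n(\mu-o(1)).\tag{8}
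$$

Now consider any $N$ policies. By Lemma B.1, it suffices to treat points $z^1,\dots,z^N\in\Pi(p)$. Let $j^*$ maximize $\langle\boldsymbol X,z^j\rangle$. Using fresh randomness, make three draws:

1. Given $j^*$, draw a balanced $\lambda$ such that $(\varphi_{\lambda(i)})_i$ has mean $z^{j^*}$.
2. Draw $U$ uniformly from $\{1,\dots,n\}$.
3. Draw $Y$ from $P$ conditioned on $D_{\lambda(U)}$.

Since $\lambda(U)$ is uniform, $Y\sim P$. Also $X_U\sim P$, and $X_U$ is independent of $U$. Data processing and the independence of the $X_i$ give
$$
I(X_U;Y)\le I(X_U;U,j^*)=\frac1n\sum_{i=1}^nI(X_i;j^*)\le\frac{I(\boldsymbol X;j^*)}{n}\le\frac{\ln N}{n}\le r_1.
$$
So (7) applies to the pair $(X_U,Y)$, and
$$
\mathbb E\max_j\langle\boldsymbol X,z^j\rangle=n\,\mathbb E[X_U\varphi(Y)]\le n(c\mu-\kappa).
$$
Together with (8), this proves (b) with $c'=c-\kappa/(2\mu)$. The limit follows from (a) and (b). ∎

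*Proof of Theorem 4.3.* Define $T>0$ by $T^2e^T=m/\ln N$. Then $T\to\infty$ and $T=\ell-2\ln\ell+o(1)$. For large $m$, we also have $N\ge m\ge e^T$.

*Upper bound.* Fix $\eta>0$, and choose $s\in(0,1/4]$ with $(1+s)e^{-\eta}<1$. Apply Lemma B.2 to $Q_{T+\eta}$. Using $\min\{1,u\}\le u^s$ and (6),
$$
\delta^2\le N^{-s}\big(\mathbb E_{Q_{T+\eta}}L_1^s\big)^m\le N^{-s+(s(1+s)+o(1))e^{-\eta}}\le e^{-\kappa T}
$$
for some $\kappa=\kappa(\eta)>0$ and all large $m$. Thus $\mathrm{RP}(N)$ secures, in expectation, the fraction
$$
\frac{1-O(e^{-T})}{T+\eta}-\sqrt5\,e^{-\kappa T/2}=\frac1{T+\eta+o(1)}.
$$
Since $\eta$ is arbitrary, $\rho(m,N)\le T+o(1)$.

*Lower bound.* Let $n=m$ and $k=\lceil me^{-T}\rceil=\lceil T^2\ln N\rceil$. Take
$$
p_i=\min\{\ln(k/i),\sqrt T\}\quad(i\le k),\qquad p_i=0\quad(i>k).
$$
Both $k$ and $T$ tend to infinity. Comparison with $\int_0^1\ln(1/t)\,dt=1$ and $\int_0^1\ln^2(1/t)\,dt=2$ gives $A=(1+o(1))k$ and $V=(2+o(1))k$. By (3) and (5),
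$$
mp_1\,\mathrm{EU}^*\ge\sum_{i\le k}p_i\Big(\ln\frac mk+\ln\frac ki\Big)\ge A\ln\frac mk+V=A\,(T+2+o(1)),
$$
whereas
$$
mp_1\,\mathrm{EU}_N\le A+\sqrt{2V\ln N}+\sqrt T\ln N=A\Big(1+\frac{2+o(1)}{T}\Big).
$$
The ratio of these bounds is $T+o(1)$. ∎

*Proof of Proposition 4.4.* For $z\in[0,1]^m$, we have $\langle\boldsymbol X,z\rangle\le\langle\boldsymbol1,z\rangle+\sum_i(X_i-1)_+$. Since $\mathbb E(X_i-1)_+=1/e$, the first claim follows from (2).

For the second, let $n=m$ and let $p$ consist of $k=\lceil m/e\rceil$ ones followed by zeros. By (3) and (5), $m\,\mathrm{EU}^*=k(1+H_m-H_k)=(2+o(1))k$, while $m\,\mathrm{EU}_N\le k+o(m)$. ∎

*Proof of Theorem 4.5.* Consider a monotone track in a budget MOMDP, with deleted coordinate $i$. The sum $\sum_{j\ne i}z_j$ lies in $[0,m-1]$. Divide this range into at most $m^3$ intervals of length at most $m^{-2}$, and group the points of the track accordingly.

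From each nonempty group, choose a point $z^\circ$ whose $i$-th coordinate is within $m^{-2}$ of the group's supremum. Any $z$ in the same group is comparable with $z^\circ$ outside coordinate $i$, and their sums differ by at most $m^{-2}$. Hence $z\le z^\circ+m^{-2}\boldsymbol1$.

Some policy has return $1$ in one objective, so $\mathrm{EU}_1\ge1/m$. Every union $\mathcal F$ of $M$ monotone tracks therefore satisfies
$$
\mathrm{EU}(\mathcal F)\le\mathrm{EU}_{m^3M}+m^{-2}\le(1+1/m)\,\mathrm{EU}_{m^3M}.\tag{9}
$$

For (a), apply Theorem 4.1(b) at a rate $r_1\in(r,R(c))$. For large $m$, we have $m^3e^{rm}\le e^{r_1m}$ and $(1+1/m)c'<c$, so (9) gives the claim.

For (b), note that $m^3M\le M^4$, and apply Theorem 4.3 with $N=M^4$. This replaces $\ell$ by $\ell-\ln4$. The factor $1+1/m$ in (9) changes the resulting bound by $o(1)$. ∎

## C. Discussion and Limitations

The results are worst-case statements about EU under the continuous uniform preference law. They do not address hypervolume, sparsity or coarse preference grids, and they do not rule out gains from tracking on particular environments. The upper bounds count weighted-sum solves rather than agent–environment interactions.

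Discrete or noisy updates may break the monotonicity assumed in Theorem 4.5. Theorems 4.1 and 4.3 still apply to the policies that such a method stores. We have no closed form for $R(c)$, and for tracks our bounds leave an additive gap of $\ln4$ in the approximation factor.

The barrier comes from fixing the policies before the preference is known. In every budget MOMDP, one preference-conditioned rule is exactly optimal: rank the objectives by weight and follow the policy in Lemma B.1.
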